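# Sharp thresholds for random batch Stein variational gradient descent in the whole space

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the torus, RBM-SVGD with time step $\eta$ approximates Stein variational gradient descent with error $O(\sqrt\eta)$ on finite time intervals, uniformly in the number $N$ of particles. We determine how far this extends to $\mathbb R^d$ for the long-range kernels $(1+|x|^2)^{-\alpha/2}$ and radial strongly convex potentials whose Hessian grows like $|x|^{q-2}$. The batch size is fixed and each batch is solved exactly. For independent initial data with full support and enough moments, the Wasserstein-2 error as $N\to\infty$ is $O(\sqrt\eta)$ if $q\le\alpha+2$. If $q>\alpha+2$, it is of order $N^{1/\alpha}$ after one step. In the latter case we find a second threshold, $a_*=q(q-\alpha-2)/(q-1)$, for batch size two and even initial laws with tails of type $\exp(-|x|^a)$. For $a>a_*$, convergence in law survives on every finite time interval. For $a<a_*$, it breaks down at a time of exact order $\eta^\theta$, with $\theta>0$ explicit: a fraction at least $1/2-\eta$ of the mass escapes to infinity as $N\to\infty$.

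## 1 Introduction

Bayesian computation often calls for points whose empirical measure is close to a density $\pi\propto e^{-V}$ on $\mathbb R^d$. The Stein variational gradient descent (SVGD) of Liu and Wang [1] produces such points by solving
$$
\dot X_i=\frac1N\sum_{j=1}^N F(X_i,X_j),\qquad F(x,y)=-\nabla K(x-y)-K(x-y)\nabla V(y), \tag{1.1}
$$
where $K$ is a positive definite kernel. Evaluating the velocities costs $O(N^2)$, and distant pairs cannot be dropped when $K$ decays slowly.

With such kernels in mind, Li, Li, Liu, Liu and Lu [2] applied the random batch method (RBM) of [3] to (1.1). They proved that the resulting particles $\tilde X_i$ satisfy
$$
\sup_{t\le T}\mathbb E|\tilde X_i(t)-X_i(t)|^2\le C(T)\eta \tag{1.2}
$$
on the torus, with $C(T)$ independent of $N$. They chose the torus because the nonlocal term $K\nabla V$ is hard to control in $\mathbb R^d$. SVGD itself is well posed and stable in $\mathbb R^d$, uniformly in $N$, for a class of potentials with polynomial growth, as Lu, Lu and Nolen showed [4]. One might therefore expect the restriction to be technical.

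Later analyses of RBM, such as [5, 6, 7], mostly assume bounded or Lipschitz interactions. Li, Wang and Jin [8] allow unbounded Lipschitz interactions with sub-Gaussian data. Guo, He and Li [9] allow superlinear coefficients in a truncated scheme, but keep Lipschitz dependence on the measure. Das and Nagaraj [10] analyze other batch versions of SVGD when $\nabla V$ is Lipschitz. On the negative side, superlinear drifts can make the moments of the explicit Euler scheme diverge [11]. Dos Reis, Engelhardt and Smith [12] observed numerically that one unstable Euler particle can corrupt a whole mean field system. These failures come from the time integrator. We know of no earlier result that decides when (1.2) holds in $\mathbb R^d$ for superlinear $\nabla V$.

In this work we show that random batching can destroy SVGD even when every batch is solved exactly. We take the inverse multiquadric kernel with decay $|x|^{-\alpha}$, a standard choice in Stein methods [13], and a radial strongly convex potential with growth $|x|^q$; see (2.1). Put
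$$
\kappa=q-2-\alpha,\qquad\text{and, if }\kappa>0,\qquad a_*=\frac{\kappa q}{q-1},\qquad \theta(a)=1-\frac{aq}{a+\kappa q}. \tag{1.3}
$$
The number $\theta(a)$ has the sign of $a_*-a$. Our results are as follows.

- For every fixed batch size and $\kappa\le0$, estimate (1.2) extends to initial configurations with bounded empirical moments. For $\kappa>0$, it fails at the first step for every initial law with full support and finite $q$-th moment (Theorem 1).
- Let $\kappa>0$, let the batch size be two, and let the initial law be even with tails of type $\exp(-|x|^a)$. For large $N$, convergence in law holds on all finite intervals exactly when $a>a_*$. For $a\le a_*$, it holds up to time $c\eta^{\theta(a)}$ and fails by time $C\eta^{\theta(a)}$ (Theorems 2 and 3, Corollary 1).

The exponent $\theta$ has the following informal explanation. A particle at distance $R$ throws its partner to the opposite side of the origin and is pushed outward in return. It escapes after about $(\eta R^\kappa)^{-q}$ steps. From then on it takes its new partners with it, so the escaped mass grows geometrically and reaches order one after about $R^a$ further steps. Balancing these two counts gives $\theta$.

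## 2 Mathematical background of SVGD and RBM-SVGD

Write $\langle x\rangle=(1+|x|^2)^{1/2}$. Throughout, $V$ is smooth and radial with $V(0)=0$, and
$$
K(x)=\langle x\rangle^{-\alpha},\qquad c\langle x\rangle^{q-2}I\le\nabla^2V(x)\le C\langle x\rangle^{q-2}I,\qquad \alpha>0,\ q\ge2. \tag{2.1}
$$
The kernel is positive definite because it is a mixture of Gaussians. The batch size $p\ge2$ is fixed and divides $N$. We put $\gamma=1+\max(\kappa,0)$.

Constants $c,C>0$ may depend on $d,p,\alpha,V$ and on the fixed parameters of a statement, but not on $N$ or $\eta$ unless indicated. The step $\eta\le1$ is always assumed smaller than a constant of this kind. Differential inequalities for norms and maxima hold almost everywhere.

Integrating the Hessian along segments gives $1+V\asymp\langle x\rangle^q$ and $\nabla V(x)=h(x)x$ with $h(x)\asymp\langle x\rangle^{q-2}$. It also gives
$$
(x-y)\cdot(\nabla V(x)-\nabla V(y))\ge c|x-y|^2(|x|+|y|)^{q-2}, \tag{2.2}
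$$
$$
|F(x,y)|+|\nabla_{x,y}F(x,y)|\le C\langle y\rangle^{q-1}. \tag{2.3}
$$
For a configuration $x=(x_1,\dots,x_N)$, let $M_m(x)=\frac1N\sum_i\langle x_i\rangle^m$. The following is the energy estimate of [4].

**Lemma 1.** *Solutions of (1.1) satisfy $M_q(X(t))\le Ce^{Ct}M_q(X(0))$. If $M_q(X(0))\le M$, then $|\dot X_i|+|\ddot X_i|\le C(T,M)$ on $[0,T]$.*

In RBM-SVGD [2, Algorithm 1], the particles are divided at each time $t_n=n\eta$ into batches of size $p$, uniformly and independently of the past. During $[t_n,t_{n+1}]$, the members of each batch solve
$$
\dot x_i=-\frac1N\nabla V(x_i)+\beta\sum_{j\ne i}F(x_i,x_j),\qquad i=1,\dots,p,\qquad \beta=\frac{1-1/N}{p-1}. \tag{2.4}
$$
Two given particles share a batch with probability $\frac{p-1}{N-1}\le\frac pN$. At a fixed configuration, the velocity (2.4) therefore has mean (1.1), as in [2, Lemma 1].

We start $\tilde X$ and $X$ from the same points. When these are independent with law $\mu_0$, we write $\tilde\mu_N^{(1)}(t)$ and $\mu_N^{(1)}(t)$ for the laws of $\tilde X_1(t)$ and $X_1(t)$. Besides $W_2$, we use
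$$
\overline W_2(\mu,\nu)^2=\inf_{X\sim\mu,\;Y\sim\nu}\mathbb E\min(1,|X-Y|^2).
$$
This distance metrizes weak convergence. On the torus it is equivalent to $W_2$.

Let $\nu_0=\mu_0$. Let $\nu_{n+1}$ be the law of $x_1(\eta)$ in (2.4) when $x_1(0),\dots,x_p(0)$ are independent with law $\nu_n$. These laws depend on $N$ and $\eta$. The next lemma is a form of the "clean particle" argument of Jin and Li [5].

**Lemma 2.** *For independent initial data with law $\mu_0$ and every Borel set $S$,*
$$\mathbb P(\tilde X_1(t_n)\in S)\ge\nu_n(S)-p^{2n}/N.$$

Both lemmas are proved in Appendix A. Lemma 1 rests on the positivity of the matrix $(K(X_i-X_j))_{ij}$. The corresponding matrix in (2.4) has diagonal entries $1/N$ and off-diagonal entries $\beta K(x_i-x_j)$, so it is in general indefinite. This is the source of the instability.

## 3 RBM-SVGD in the whole space

### 3.1 The dynamics in one batch

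We first bound the motion in one step from above.

**Lemma 3.** *Solutions of (2.4) are global. Let $\rho=\max_j\langle x_j(0)\rangle$. If $\kappa>0$, then $\langle x_i(t)\rangle\le\max(\rho,CN^{1/\alpha})$ for all $t\ge0$.*

*For any $\kappa$, there is $c_*>0$ such that, if $\eta\rho^{\gamma-1}\le c_*$, then for $t\le\eta$*
$$
\langle x_i(t)\rangle\le\langle x_i(0)\rangle+C\eta\rho^\gamma\le2\rho, \tag{3.1}
$$
$$
|x_i(t)-x_i(0)|\le C\eta\rho^{q-1},\qquad |x_i(\eta)-x_i(0)-\eta\dot x_i(0)|\le C\eta^2\rho^{2q-2}. \tag{3.2}
$$
*If moreover $\kappa>0$, then, with $r=\langle x_i(0)\rangle$ and $s=\max_{j\ne i}\langle x_j(0)\rangle$,*
$$
\langle x_i(\eta)\rangle\le r+C\eta s^\gamma+Cr(\eta r^\kappa)^q. \tag{3.3}
$$

*Proof.* Let $r_i=\langle x_i\rangle$, so that $\dot r_i=x_i\cdot\dot x_i/r_i$. The term $-K(x_i-x_j)h(x_j)x_j$ contributes positively only if $x_i\cdot x_j<0$. In that case $\langle x_i-x_j\rangle\ge\max(r_i,r_j)$. Since $\nabla K$ is bounded,
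$$
\dot r_i\le-\frac cN r_i^{q-3}|x_i|^2+C+C\max_{j\ne i}\frac{r_j^{q-1}}{\max(r_i,r_j)^\alpha}. \tag{3.4}
$$
For the outermost particle, the right side is negative once $r_i$ is large. If $\kappa>0$, this happens for $r_i\ge CN^{1/\alpha}$. This proves the first two claims.

By (3.4), $\dot r_i\le C\max_jr_j^\gamma$, which gives (3.1) when $c_*$ is small. Then (2.3) yields $|\dot x_i|\le C\rho^{q-1}$ and $|\ddot x_i|\le C\rho^{2q-2}$, hence (3.2).

If $s\ge r$, then (3.3) follows from (3.1). If $s<r$, then (3.1) gives $r_j(t)\le s+C\eta r^\gamma$ for $j\ne i$. Whenever $r_i(t)\ge r$, we get from (3.4)
$$
\dot r_i\le C+Cr^{-\alpha}(s+\eta r^\gamma)^{q-1}\le Cs^\gamma+C\eta^{q-1}r^{1+\kappa q}.
$$
Here we used $\gamma(q-1)-\alpha=1+\kappa q$. Integrating gives (3.3). ∎

The next lemma gives lower bounds. Part (c) shows that the last term of (3.3) is really present.

**Lemma 4.** *Let $\kappa>0$. There are positive constants $C_0,C_1,c_0,c_1$ such that, with*
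$$
\ell=C_0\eta^{-1/\kappa},\qquad L=c_0N^{1/\alpha},\qquad \psi(r)=r\big(1+c_1(\eta r^\kappa)^q\big),
$$
*the following holds for $N\ge\eta^{-C_1}$. We have $L\ge20\ell$ and $\psi(r)\le2r$ for $r\le\ell$. Moreover, with all hypotheses imposed at time $0$:*

*(a) If $|x_1-x_2|\ge\ell$, $|x_1+x_2|\le1$ and $|x_j|\le1$ for $j\ge3$, then $|x_1(\eta)-x_2(\eta)|\ge L$.*

*(b) If $p=2$ and $|x_1-x_2|\ge\ell$, then $|x_1(\eta)|\ge L/4$ and $|x_2(\eta)|\ge L/4$.*

*(c) If $p=2$, $x_1\cdot x_2\le0$ and $r=\max(|x_1|,|x_2|)\in[1,\ell]$, then $\max(|x_1(\eta)|,|x_2(\eta)|)\ge\psi(r)$.*

*Proof.* Put $u=x_1+x_2$, $w=x_1-x_2$, $g_i=\nabla V(x_i)$ and $k=\beta K(w)$. Set $E=0$ if $p=2$. Otherwise set $E=Cs^{q-1}$, where $s(t)=\max_{j\ge3}\langle x_j(t)\rangle$. Up to terms of size at most $E$,
$$
\dot u=-\Big(k+\frac1N\Big)(g_1+g_2),\qquad \dot w=\Big(k-\frac1N\Big)(g_1-g_2)-2\beta\nabla K(w).
$$
Choose $c_0$ so that $k\ge2/N$ when $1\le|w|\le L$. Apply (2.2) to $(x_1,-x_2)$ and to $(x_1,x_2)$. Since $w\cdot\nabla K(w)\le0$, we obtain
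$$
\frac d{dt}|u|\le-c\Big(k+\frac1N\Big)\max(|u|,|w|)^{q-2}|u|+E, \tag{3.5}
$$
$$
\frac d{dt}|w|\ge2c_2|w|^{1+\kappa}-E\qquad\text{if }1\le|w|\le L, \tag{3.6}
$$
for a constant $c_2>0$. Choose $C_0$ so that $\ell^{-\kappa}/(c_2\kappa)=\eta/2$. Take $C_1$ large enough that $L\ge20\ell$; it will be enlarged below. Comparison with $\dot y=c_2y^{1+\kappa}$ gives the following statement.

$(*)$ If $|w(0)|\ge\ell$ and $E\le c_2\ell^{1+\kappa}$ on $[0,t]$, then $|w|\ge\ell$ on $[0,t]$. If also $t\ge\eta/2$, then $|w(t)|\ge L$.

(a) For $p=2$ this is $(*)$. Let $p\ge3$, and consider times at which $|u|,s\le|w|/10$. For $j\ge3$ we have $\dot x_j=-\beta G_j+O(s^{q-1})$, where
$$
G_j=K(x_j-x_1)g_1+K(x_j-x_2)g_2.
$$
Regard $G_j$ as a function of $(u,w,x_j)$. At $u=0$,
$$
x_j\cdot G_j=\tfrac12h(w/2)\big[K(x_j-w/2)-K(x_j+w/2)\big]\,x_j\cdot w\ge0,
$$
because $K$ is radially decreasing. In the region considered, $|\nabla_uG_j|\le C|w|^\kappa$. Together with (3.5), this gives
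$$
\dot s\le C|w|^\kappa|u|+Cs^{q-1},\qquad \frac d{dt}|u|\le-c|w|^\kappa|u|+Cs^{q-1}.
$$
For a suitable constant $\Lambda\ge1$, the function $\Psi=s+\Lambda|u|$ thus satisfies $\dot\Psi\le C\Psi^{q-1}$ at these times.

Initially $\Psi\le\Lambda+2$. As long as $\Psi\le\Lambda+3$, the term $E$ is bounded by a constant. Since $\eta$ is small, $(*)$ then gives $|w|\ge\ell\ge10(\Lambda+3)$, and so $\dot\Psi\le C$. Hence $\Psi<\Lambda+3$ on all of $[0,\eta]$, and $(*)$ proves (a).

(b) By $(*)$, $|w(\eta)|\ge L$. By (3.5), $\frac d{dt}|u|\le-c|u|^{q-1}/N$, so $|u(\eta)|\le C(N/\eta)^{1/(q-2)}$ for every $u(0)$. Since $q-2>\alpha$, this is at most $L/2$ when $C_1$ is large. The claim follows from $x_{1,2}=(u\pm w)/2$.

(c) Suppose $|x_1(0)|=r$. If $|w|$ reaches $4r$, it stays at least $4r$ by (3.6), and one particle ends at distance at least $2r$ from the origin. Otherwise $|w|\le4r$ on $[0,\eta]$, and $|u|\le2r$ by (3.5). Then $|x_i|\le3r$ and $k\ge cr^{-\alpha}$. For $C_1$ large we also have $h(x_i)/N\le\eta^q$.

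Let $e=x_1(0)/r$, $\xi=e\cdot x_1$, $\zeta=-e\cdot x_2$ and $\sigma=\alpha\beta\langle w\rangle^{-\alpha-2}>0$. Then
$$
\dot\xi=\Big(\sigma-\frac{h(x_1)}N\Big)\xi+\big(\sigma+kh(x_2)\big)\zeta,\qquad
\dot\zeta=\Big(\sigma-\frac{h(x_2)}N\Big)\zeta+\big(\sigma+kh(x_1)\big)\xi .
$$
The off-diagonal coefficients are positive, $\xi(0)=r$ and $\zeta(0)\ge0$. So $\xi$ and $\zeta$ stay nonnegative, and
$$
\dot\xi\ge-\eta^q\xi+cr^{-\alpha}\zeta^{q-1},\qquad \dot\zeta\ge-\eta^q\zeta+cr^{-\alpha}\xi^{q-1}.
$$
We deduce in turn that $\xi\ge r/2$, that $\zeta(t)\ge ct\,r^{1+\kappa}$, and that
$$
\xi(\eta)\ge(1-\eta^{q+1})r+cr(\eta r^\kappa)^q\ge r\Big(1+\frac c2(\eta r^\kappa)^q\Big).
$$
Take $c_1=\min(c/2,\,C_0^{-\kappa q})$. ∎

### 3.2 Theoretic results

Let $\phi(y)=|y|^2+|y|^{2q}$ and $\Phi(z,x)=\frac1N\sum_i\phi(z_i-x_i)$. Both convergence theorems use the following one-step estimate.

**Lemma 5.** *Let $X$ solve (1.1) with $M_{4q}(X(0))\le M$, and let $t\le T$. Let $z$ be a configuration with $M_{2q}(z)\le B$ and $\eta\max_i\langle z_i\rangle^{\gamma-1}\le c_*$. If $z'$ results from $z$ by one step of RBM-SVGD, then*
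$$
\mathbb E\,\Phi(z',X(t+\eta))\le(1+C\eta)\,\Phi(z,X(t))+C\eta^2M_{4q}(z),\qquad C=C(T,M,B).
$$

*Proof.* Write $X_i=X_i(t)$ and $Y_i=z_i-X_i$. Let $f_i$ be the initial velocity of particle $i$ in its batch, and let $\rho_i$ be the largest $\langle z_j\rangle$ in that batch.

By (3.2) and Lemma 1, the increment $\Delta_i$ of $Y_i$ is $O(\eta\rho_i^{q-1})$ and equals $\eta(f_i-\dot X_i)+O(\eta^2\rho_i^{2q-2})$. By (3.1), both $Y_i$ and $Y_i+\Delta_i$ are $O(\rho_i+\langle X_i\rangle)$. Taylor's formula gives
$$
\phi(Y_i+\Delta_i)\le\phi(Y_i)+\eta\nabla\phi(Y_i)\cdot(f_i-\dot X_i)+C\eta^2(\rho_i+\langle X_i\rangle)^{4q}.
$$
The last term has average at most $C\eta^2M_{4q}(z)$, because $\frac1N\sum_i\rho_i^{4q}\le pM_{4q}(z)$ and $M_{4q}(X)\le C$.

Next, $\mathbb Ef_i=\frac1N\sum_jF(z_i,z_j)$. By (2.3) and the Cauchy–Schwarz inequality,
$$
|\mathbb Ef_i-\dot X_i|\le\frac CN\sum_j(\langle z_j\rangle+\langle X_j\rangle)^{q-1}(|Y_i|+|Y_j|)\le C|Y_i|+C\Big(\frac1N\sum_j|Y_j|^2\Big)^{1/2}.
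$$
Multiply by $|\nabla\phi(Y_i)|\le C(|Y_i|+|Y_i|^{2q-1})$ and average over $i$. Hölder's inequality bounds the result by $C\Phi(z,X(t))$. ∎

We can now decide when the mean square estimate holds.

**Theorem 1.** *Assume (2.1), and let $p\ge2$ be arbitrary.*

*(a) Let $q\le\alpha+2$. For every $N$ and every initial configuration with $M_{4q}(X(0))\le M$,*
$$
\sup_{t\le T}\frac1N\sum_i\mathbb E|\tilde X_i(t)-X_i(t)|^2\le C(T,M)\,\eta .
$$
*For independent initial data whose law $\mu_0$ has a finite moment of order $4q$,*
$$
\limsup_{N\to\infty}\ \sup_{t\le T}W_2\big(\mu_N^{(1)}(t),\tilde\mu_N^{(1)}(t)\big)\le C(T,\mu_0)\sqrt\eta .
$$

*(b) Let $q>\alpha+2$. Take independent initial data whose law $\mu_0$ has full support and a finite moment of order $q$. For every small $\eta$ there is $c_\eta>0$ such that, for all sufficiently large $N$,*
$$
c_\eta N^{1/\alpha}\le W_2\big(\mu_N^{(1)}(\eta),\tilde\mu_N^{(1)}(\eta)\big)\le CN^{1/\alpha}.
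$$

*Proof.* (a) Here $\gamma=1$, so (3.1) and (3.2) apply to every batch. For $m\ge1$, (3.1) gives $\langle x_i(t)\rangle^m\le\langle x_i(0)\rangle^m+C\eta\rho^m$. Hence $M_m(\tilde X(t))\le C(T,m)M_m(X(0))$ for $t\le T$, for every sequence of divisions. Lemma 5 and Grönwall's inequality prove the first claim at grid times, and (3.2) extends it to all times.

For independent data, condition on $X(0)$ and take $M=1+\int\langle x\rangle^{4q}d\mu_0$. The probability that $M_{4q}(X(0))>M$ tends to zero. On this event the mean square error is at most $CM_q(X(0))$, which is bounded in $L^2$, so its contribution vanishes in the limit. Exchangeability gives the second claim.

(b) Since $\mu_0$ has full support, the hypothesis of Lemma 4(a) has $\mu_0^{\otimes p}$-probability $b_\eta>0$, independent of $N$. On this event, one of $x_1(\eta),x_2(\eta)$ has norm at least $L/2$. By symmetry, $\mathbb E|\tilde X_1(\eta)|^2\ge b_\eta L^2/8$.

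Lemma 3 gives $\mathbb E|\tilde X_1(\eta)|^2\le CN^{2/\alpha}$, and Lemma 1 gives $\mathbb E|X_1(\eta)|^2\le C$. Both bounds now follow from the triangle inequality for $W_2$, applied with the Dirac mass at $0$. ∎

The divergence in (b) is caused by a small amount of mass, so it does not rule out convergence in law. The next two theorems determine how long this mass stays small.

**Theorem 2.** *Assume (2.1) with $\kappa>0$, and let $p\ge2$ be arbitrary. Fix $0<a\le1+\kappa$, $0<\lambda\le1$ and $M,T>0$. There are $c,C>0$ such that, for every $N$ and every initial configuration with $\frac1N\sum_i\exp(\lambda\langle X_i(0)\rangle^a)\le M$,*
$$
\frac1N\sum_i\mathbb E\min\big(1,|\tilde X_i(t)-X_i(t)|^2\big)\le C\eta\qquad\text{for all }t\le\min\big(T,\,c\eta^{\theta(a)}\big).
$$

*Proof.* Put $R=\eta^{-q/(a+\kappa q)}$ and $\delta=\eta R^\kappa$. Both $\delta$ and $1/R$ are positive powers of $\eta$, and
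$$
\delta^{-q}=R^a=\eta^{\theta(a)-1}. \tag{3.7}
$$
Let $n_*=\lfloor\min(T/\eta,c_3R^a)\rfloor$, where $c_3\le1$ is chosen at the end. We only consider steps up to $n_*$. By Lemma 1, every moment $M_m(X(t))$ is bounded on $[0,T]$.

Let $\Pi$ be the projection onto the ball $\{\langle x\rangle\le R\}$. We define an auxiliary scheme that uses the same divisions as $\tilde X$. Set $\bar Z^0=X(0)$ and $Z_i^n=\Pi\bar Z_i^n$, and let $\bar Z^{n+1}$ result from $Z^n$ by one step of RBM-SVGD. Let $\mathcal F_n$ be generated by the first $n$ divisions. For constants $C_2,C_3$ fixed below, put
$$
\lambda_n=\lambda(1+C_2\delta^q)^{-n}(1+C_3\eta)^{-n}\ \ge\ \lambda_*:=\lambda e^{-C_2-C_3T},
$$
$$
H_n=\frac1N\sum_i\exp\big(\lambda_n\langle\bar Z_i^n\rangle^a\big),\qquad \Phi_n=\Phi(Z^n,X(t_n)).
$$
Let $\tau$ be the first $n$ with $\Phi_n>1$ or $H_n>1/\eta$. For $n<\tau$, the bound $\Phi_n\le1$ gives $M_{2q}(Z^n)\le B$, where $B$ does not depend on $C_2,C_3,c_3$.

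*Step 1: exponential moments.* Fix $n<\min(\tau,n_*)$ and a particle $i$. Let $r=\langle Z_i^n\rangle$, and let $s$ be the largest $\langle Z_j^n\rangle$ among its partners. Both are at most $R$. By (3.3), for a suitable $C_2$,
$$
\langle\bar Z_i^{n+1}\rangle^a\le(1+C_2\delta^q)(r^a+D),\qquad D=(r+v)^a-r^a,\qquad v=C\eta s^\gamma\le C\delta s .
$$
We claim that
$$
D\le C\delta^{\min(a,1)}s^a,\qquad\text{and}\qquad D\le C\eta r^as^\gamma\ \text{ if }D\le1. \tag{3.8}
$$
For $a\le1$, both bounds follow from $D\le\min(v^a,v)$. For $1<a\le\gamma$, we have
$$
D\le CR^{a-1}\eta s^\gamma\le C\eta R^{\gamma-1}s^a=C\delta s^a.
$$
In this case also $D\ge v$, so $D\le1$ forces $v\le1$ and $D\le Cr^{a-1}v$. This proves (3.8).

By (3.8), $D\le s^a/2$. If $D>1$, then also $s^a\ge c\delta^{-\min(a,1)}$, so $e^{-\lambda_*s^a/2}\le\eta^3$ for small $\eta$. Treating $D\le1$ and $D>1$ separately, we get
$$
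e^{\lambda_nD}\le1+C\lambda_n\eta r^as^\gamma+\eta^3e^{\lambda_ns^a}.
$$
For every function $f\ge0$ we have $\mathbb E[f(s)\mid\mathcal F_n]\le\frac pN\sum_jf(\langle Z_j^n\rangle)$. Since $M_\gamma(Z^n)\le B$ and $H_n\le1/\eta$,
$$
\mathbb E[e^{\lambda_nD}\mid\mathcal F_n]\le\exp(C_4B\lambda_n\eta r^a+\eta),
$$
with $C_4$ independent of $C_3$. On the other hand,
$$
\lambda_{n+1}\langle\bar Z_i^{n+1}\rangle^a\le\lambda_n(1-C_3\eta/2)r^a+\lambda_nD.
$$
Take $C_3=2C_4B$. Then $\mathbb E[H_{n+1}\mid\mathcal F_n]\le e^\eta H_n$ on $\{n<\tau\}$, and therefore
$$
\mathbb EH_{n\wedge\tau}\le e^TM\qquad(n\le n_*). \tag{3.9}
$$

*Step 2: the error of the projected scheme.* If $\langle X_i\rangle\le R$, then $|\Pi z-X_i|\le|z-X_i|$. Otherwise $|\Pi z-X_i|\le2\langle X_i\rangle$. So the projection increases $\Phi$ by at most
$$
\frac CN\sum_i\langle X_i\rangle^{2q}\mathbf 1_{\{\langle X_i\rangle>R\}}\le C\eta^2,
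$$
because all moments of $X$ are bounded. In particular $\Phi_0\le C\eta^2$. Since $M_{4q}(Z^n)\le CH_n$, Lemma 5 and (3.9) give
$$
\mathbb E\Phi_{(n+1)\wedge\tau}\le(1+C\eta)\,\mathbb E\Phi_{n\wedge\tau}+C\eta^2.
$$
By the inequalities of Grönwall and Markov,
$$
\mathbb E\Phi_{n\wedge\tau}\le C\eta,\qquad \mathbb P(\tau\le n_*)\le\mathbb E\Phi_{n_*\wedge\tau}+\eta\,\mathbb EH_{n_*\wedge\tau}\le C\eta. \tag{3.10}
$$

*Step 3: removing the projection.* Let $S_n=\{i:Z_i^n\ne\tilde X_i(t_n)\}$. A batch disjoint from $S_n$ moves identically in the two schemes. On $\{\tau>n_*\}$, the bound on $H_n$ shows that at most $N\eta^{-1}e^{-\lambda_*R^a}$ particles are projected at each step, including step $0$. Hence
$$
|S_{n+1}|\le p|S_n|+N\eta^{-1}e^{-\lambda_*R^a},\qquad\text{so}\qquad \frac{|S_n|}N\le2p^{n_*}\eta^{-1}e^{-\lambda_*R^a}.
$$
With $c_3=\min(1,\lambda_*/(2\log p))$, the last expression is at most $\eta$.

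Now let $t\in[t_n,t_{n+1})$ with $t\le\min(T,c_3\eta^{\theta(a)})$, so that $n\le n_*$. On $\{\tau>n_*\}$, all but $p\eta N$ particles lie in batches disjoint from $S_n$. For these particles, (3.2) gives
$$
|\tilde X_i(t)-X_i(t)|\le|Z_i^n-X_i(t_n)|+C\eta\rho_i^{q-1},
$$
where $\rho_i$ is the largest $\langle Z_j^n\rangle$ in the batch of $i$. Since $\frac1N\sum_i\rho_i^{2q-2}\le pB$, the theorem follows from (3.10). ∎

**Theorem 3.** *Assume (2.1) with $\kappa>0$, and let $p=2$. There are $c,C>0$, depending only on $d,\alpha,V$, with the following property. Let the initial data be independent with an even law $\mu_0$, and let $R\ge1$ satisfy $\mu_0(|x|\ge R)>0$. If*
$$
n\ge C\Big((\eta R^\kappa)^{-q}+\log\frac1{\mu_0(|x|\ge R)}+\log\frac1\eta\Big)\qquad\text{and}\qquad N\ge5^n, \tag{3.11}
$$
*then*
$$
\mathbb P\big(|\tilde X_1(t_n)|\ge cN^{1/\alpha}\big)\ge\tfrac12-\eta .
$$
*If $d\ge2$ and $\mu_0$ is rotation invariant, this probability is at least $1-\eta$.*

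*Proof.* By taking $C$ large, we make $N$ exceed any prescribed power of $1/\eta$. In particular Lemma 4 applies. The flow (2.4) commutes with orthogonal maps, so every $\nu_j$ has the symmetries of $\mu_0$.

*Step 1: the first escape.* Put $r_0=R$ and $r_{j+1}=\psi(r_j)$. Let $n_0$ be the first $j$ with $r_j\ge\ell$. If $2^mR<\ell$, the sequence spends at most
$$
1+c_1^{-1}\big(\eta(2^mR)^\kappa\big)^{-q}\le C2^{-m\kappa q}(\eta R^\kappa)^{-q}
$$
steps in $[2^mR,2^{m+1}R)$. Summing over $m\ge0$ gives $n_0\le C(\eta R^\kappa)^{-q}$.

Let $x_1,x_2$ be independent with law $\nu_j$. By evenness, the event $\{|x_1|\ge r_j,\ x_1\cdot x_2\le0\}$ has probability at least $\frac12\nu_j(|x|\ge r_j)$. On this event, $|x_1-x_2|\ge r:=\max(|x_1|,|x_2|)\ge r_j$.

For $j<n_0$, one of the two particles then ends the step with norm at least $r_{j+1}$. If $r\le\ell$, this is Lemma 4(c). If $r>\ell$, it follows from Lemma 4(b) and $L/4\ge2\ell\ge r_{j+1}$. By exchangeability,
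$$
\nu_{j+1}(|x|\ge r_{j+1})\ge\tfrac14\,\nu_j(|x|\ge r_j).
$$
For $j=n_0$, Lemma 4(b) applies on the whole event. Writing $m_j=\nu_j(|x|\ge L/4)$, we obtain
$$
m_{n_0+1}\ge4^{-n_0-1}\mu_0(|x|\ge R). \tag{3.12}
$$

*Step 2: growth of the escaped mass.* Let $|x|\ge L/5$. The open balls of radius $\ell$ about $x$ and $-x$ are disjoint, so each has $\nu_j$-mass at most $\omega:=1/2$. In the rotation invariant case with $d\ge2$, such a ball has at least $cL/\ell$ disjoint rotated copies, and we may take $\omega:=\eta/4$ instead.

If $|x|<L/5$, then $x$ is at distance at least $\ell$ from $\{|y|\ge L/4\}$. Put $b_j=\nu_j(|x|\ge L/5)\ge m_j$. Lemma 4(b) gives
$$
m_{j+1}\ge(\nu_j\otimes\nu_j)(|x_1-x_2|\ge\ell)\ge b_j(1-\omega)+(1-b_j)m_j .
$$
If $m_j\ge1-\omega$, then $m_{j+1}\ge1-\omega$. Otherwise the right side increases with $b_j$, so $m_{j+1}\ge m_j(2-\omega-m_j)$. In both cases, $y_j=\min(1,m_j/(1-\omega))$ satisfies
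$$
y_{j+1}\ge\tfrac12y_j(3-y_j).
$$
Thus $y_{j+1}\ge\frac54y_j$ while $y_j\le\frac12$, and $1-y_{j+1}\le\frac34(1-y_j)$ afterwards. By (3.11) and (3.12), $y_n\ge1-\eta/4$. Finally, Lemma 2 gives
$$
\mathbb P(|\tilde X_1(t_n)|\ge L/4)\ge(1-\omega)(1-\eta/4)-(4/5)^n\ge1-\omega-\eta/2.\qquad\blacksquare
$$

The time scales in Theorems 2 and 3 match. To state this, let
$$
\operatorname{err}(\eta,T)=\limsup_{N\to\infty}\ \sup_{t\le T}\overline W_2\big(\mu_N^{(1)}(t),\tilde\mu_N^{(1)}(t)\big)^2 .
$$

**Corollary 1.** *Assume (2.1) with $\kappa>0$, and let $p=2$. Let $\mu_0$ be even. Suppose that, for some $a,A>0$ and all large $r$,*
$$
e^{-Ar^a}\le\mu_0(|x|\ge r)\le e^{-r^a/A}.
$$

*(a) If $a>a_*$, then $\operatorname{err}(\eta,T)\le C(T)\eta$ for every $T$.*

*(b) If $a\le a_*$, then, with $\theta=\theta(a)\ge0$,*
$$
\operatorname{err}(\eta,c\eta^\theta)\le C\eta\qquad\text{and}\qquad \operatorname{err}(\eta,C\eta^\theta)\ge\tfrac12-\eta .
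$$

*Proof.* Since $\kappa<q-1$, we have $a_*<1+\kappa$. Put $a'=\min(a,1+\kappa)$. By the law of large numbers, the hypothesis of Theorem 2 holds with exponent $a'$, a small $\lambda$ and a fixed $M$, with probability tending to one. If $a>a_*$, then $\theta(a')<0$, which gives (a). If $a\le a_*$, then $a'=a$, which gives the upper bound in (b).

For the lower bound, apply Theorem 3 with $R=\eta^{-q/(a+\kappa q)}$. By (3.7), the first condition in (3.11) holds for some $n$ with $t_n\le C\eta^\theta$. By Lemma 1, $\mathbb E|X_1(t_n)|^q$ is bounded in $N$. Under any coupling, the two particles are therefore at distance at least $1$ with probability at least $\frac12-\eta-o(1)$ as $N\to\infty$. ∎

**Remark 1.** The proof of Theorem 1(a) uses only that $K$ is smooth, even and positive definite, has bounded first and second derivatives, and satisfies $K(0)=1$ and $0\le K\le C\langle x\rangle^{-\alpha}$. For the Gaussian kernel, its conclusion therefore holds for every $q\ge2$.

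**Remark 2.** Truncation is a standard remedy for superlinear coefficients (see [9]), and it works here. Steps 1 and 2 in the proof of Theorem 2 use only that $\delta$ and $1/R$ are positive powers of $\eta$, and that $n_*\eta$ and $n_*\delta^q$ are bounded. The choice $R=\eta^{-1/a_*}$ gives $\delta^q=\eta$. With this radius, the projected scheme satisfies the bound of Theorem 2 at all grid times in $[0,T]$, under the same hypotheses, including when $a<a_*$.

The experiments in [2] use a forward Euler version of (2.4). With a constant step, a simpler argument shows that this version fails for every batch size, under a stronger tail condition. We do not claim that this condition is sharp.

**Proposition 1.** *Assume (2.1) with $\kappa>0$, and let $p\ge2$. Let the initial data be independent, with $\mu_0(|x|\ge r)\ge e^{-Ar^a}$ for large $r$, where $0<a<\kappa$. There is $C$ such that, for every $B\ge1$ and every $\eta\le\eta_0(B)$, the forward Euler version satisfies*
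$$
\liminf_{N\to\infty}\mathbb P(|\tilde X_1(t_n)|>B)\ge\frac1{4p}\qquad\text{for some }t_n\le C\eta^{1-a/\kappa}.
$$

*Proof.* Let $\bar\nu_n$ be defined like $\nu_n$, using the Euler step with $1/N$ replaced by $0$. Lemma 2 also holds for the Euler step, which is continuous in the positions and in $1/N$. So the lower limit in the statement is at least $\bar\nu_n(|x|>B)$. Suppose this mass is below $1/(4p)$ for all $t_n\le C\eta^{1-a/\kappa}\le1$.

Let $R=C_5\eta^{-1/\kappa}$, let $b=\sup\{|F(x,y)|:x\in\mathbb R^d,\ |y|\le B\}$, and let $R_n=2R-bt_n$. For small $\eta$ we have $R_n\ge R>B$. Consider a batch with one member in $\{|x|\ge R_n\}$ and all the others in $\{|x|\le B\}$. The distant member moves by at most $b\eta$. Each other member ends with norm at least $c\eta R^{1+\kappa}-C(B)$, where $c$ is independent of $B$. This exceeds $2R$ if $cC_5^\kappa\ge3$ and $\eta$ is small.

So all $p$ members end in $\{|x|\ge R_{n+1}\}$. The masses $m_n=\bar\nu_n(|x|\ge R_n)$ therefore satisfy
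$$
m_{n+1}\ge p\Big(1-\frac1{4p}\Big)^{p-1}m_n\ge\tfrac32m_n,\qquad m_0\ge e^{-A(2R)^a}.
$$
For $C$ large, this contradicts $m_n\le1$. ∎

## 4 Examples

### 4.1 Gaussian initial data

Take $V=(\langle x\rangle^q-1)/q$, $p=2$ and $\mu_0=\mathcal N(0,I)$, so that $a=2$. Theorem 1 and Corollary 1 give the following behavior as $N\to\infty$.

| $q$ | $\alpha$ | $a_*$ | Error in $W_2$ | Error in $\overline W_2$ |
|---|---|---|---|---|
| 2 | any | not defined | $O(\sqrt\eta)$ | $O(\sqrt\eta)$ on every $[0,T]$ |
| 4 | 2 | not defined | $O(\sqrt\eta)$ | $O(\sqrt\eta)$ on every $[0,T]$ |
| 4 | 1 | $4/3$ | unbounded | $O(\sqrt\eta)$ on every $[0,T]$ |
| 4 | $1/2$ | $2$ | unbounded | reaches order one at a time $\asymp1$ |
| 4 | $1/4$ | $7/3$ | unbounded | reaches order one at a time $\asymp\eta^{1/9}$ |
| 6 | 1 | $18/5$ | unbounded | reaches order one at a time $\asymp\eta^{2/5}$ |

In the last two rows, the breakdown time tends to zero as the step is refined. For $d\ge2$, all but a fraction $\eta$ of the mass is lost.

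### 4.2 Other initial data

Exact samples from the target do not prevent the escape. Let $\kappa>0$, $p=2$ and $\mu_0=\pi$, so that $a=q$. Theorem 3 with $R=\eta^{-1/(1+\kappa)}$ gives escape by time $C\eta^{-(1+\alpha)/(1+\kappa)}$ for large $N$.

In the examples so far, Theorem 3 requires $N$ to be exponential in a power of $1/\eta$. Heavier tails need far fewer particles. For a centered Student initial law, take $R=\eta^{-1/\kappa}$ in (3.11). The escape then occurs within $O(\log(1/\eta))$ steps, with $N$ polynomial in $1/\eta$. If the law has a finite $q$-th moment, that moment remains bounded for SVGD during this time.

## 5 Conclusion

For the potentials and kernels in (2.1), the torus estimate of [2] extends to the whole space, under a moment bound, exactly when $q\le\alpha+2$. Beyond this line, convergence in law depends on the initial tail. For batch size two and even initial laws, the critical tail exponent is $a_*$, and for $a\le a_*$ the breakdown time has order $\eta^{\theta(a)}$. Projecting onto a ball of radius $\eta^{-1/a_*}$ restores convergence in law for all these tails. Theorems 1 and 2 cover every fixed batch size, but we have not determined the critical tail exponent for $p\ge3$.

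## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $g_i=\nabla V(X_i)$. Since $K$ is positive definite and $\nabla K$ is bounded,
$$
\frac d{dt}\frac1N\sum_iV(X_i)=-\frac1{N^2}\sum_{i,j}K(X_i-X_j)\,g_i\cdot g_j-\frac1{N^2}\sum_{i,j}g_i\cdot\nabla K(X_i-X_j)\le CM_q(X).
$$
As $1+V\asymp\langle x\rangle^q$, Grönwall's inequality gives the moment bound. By (2.3), $|\dot X_i|\le CM_q(X)$ and $|\ddot X_i|\le CM_q(X)\max_j|\dot X_j|$. ∎

*Proof of Lemma 2.* Reveal the divisions backward in time. Put $I_n=\{1\}$, and let $I_j$ be the union of the batches formed at time $t_j$ that meet $I_{j+1}$. The set $I_{j+1}$ has at most $p^{n-j-1}$ elements and is independent of the division at $t_j$. So the probability that, for some $j$, two elements of $I_{j+1}$ share a batch at $t_j$ is at most
$$
\sum_{m=0}^{n-1}\frac{p^{2m}}2\cdot\frac pN\le\frac{p^{2n}}N .
$$
Outside this event, the ancestors of particle $1$ form a complete $p$-ary tree with distinct leaves. The initial data are independent of each other and of the divisions. Conditionally on any such sequence of divisions, induction from the leaves shows that $\tilde X_1(t_n)$ has law $\nu_n$. ∎
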